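\documentclass{article}
\usepackage[a4paper, total={6.2in, 9in}]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Err}{\mathrm{Err}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{restated}{Theorem 1}

\title{Bounding Off-Policy Actor-Critic Error With One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan and Ramadge bound the policy evaluation error of an off-policy actor-critic method by a Bellman error, a Wasserstein policy mismatch, and a sampling term. We prove their bound in half a page, using one telescoping sum and one application of the Azuma--Hoeffding inequality. The argument gives a smaller sampling term and does not need a bounded action space. Like the original proof, it treats the function averaged over the replay buffer as fixed. We show that the bound is false without this convention, and give a variant that holds for learned critics and policies.
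\end{abstract}

\section{Introduction}
In off-policy reinforcement learning (RL), a critic $\hat Q$ for the current policy $\pi^N$ is judged on a replay buffer that was filled by different policies $\pi^1,\dots,\pi^N$. The main theorem of \citet{fan2021} describes what such a buffer can certify. For bounded Q functions that are Lipschitz in the action, the mean of $|\hat Q-Q^{\pi^N}|$ is controlled by the Bellman error on the buffer, the distance from $\pi^N$ to an averaged behavior policy $\pi_0^D$, and a term of order $N^{-1/2}$. No bound on probability ratios is required.

The original proof uses two facts about the Bellman flow operator and five lemmas. It identifies the occupancy measure of $\pi_0^D$ by a contraction argument, passes to the empirical initial distribution, and inserts a third Q function $Q^{\pi_0^D}$. It then unrolls two recursions and joins two concentration bounds by a union bound.

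This paper replaces that argument by a direct one. At each state we take the larger of the critic's mean absolute errors under $\pi^N$ and under $\pi_0^D$. Telescoping this one function along the trajectories produces the Bellman error and the policy mismatch together, and only one concentration step remains. The complete proof is Appendix~\ref{app:main}. It gives a slightly stronger theorem, and it also covers the finite-length and weighted versions in \citet{fan2021}.

One point about the statement needs care. The original proof concentrates the average of a function built from $\hat Q$, $\pi^N$ and $\pi_0^D$, and treats that function as nonrandom. We use the same convention and state it explicitly. If one instead lets the critic or the policies depend arbitrarily on the buffer, the inequality is false (Proposition~\ref{prop:false}), so no proof can cover that reading. Theorem~\ref{thm:learned} gives a substitute for that setting. Neither result is needed for the main proof.

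\section{Preliminaries}
\subsection{Reinforcement learning}
We work in a Markov decision process (MDP) with finite-dimensional state and action spaces $\S$ and $\A$, transition law $T(\cdot|s,a)$, bounded reward $r$, discount $\gamma\in(0,1)$ and initial distribution $\rho_0$. All functions and policies are measurable. For bounded $h\colon\S\times\A\to\mathbb R$ and $v\colon\S\to\mathbb R$, write
\[
h(s,\pi)\triangleq\E_{a\sim\pi(\cdot|s)}h(s,a),\qquad (Tv)(s,a)\triangleq\E_{s'\sim T(\cdot|s,a)}v(s').
\]
The Bellman operator is $(\B^\pi Q)(s,a)=r(s,a)+\gamma\E_{s'\sim T(\cdot|s,a)}Q(s',\pi)$. The expected discounted return $Q^\pi(s,a)$ satisfies $Q^\pi=\B^\pi Q^\pi$. The 1-Wasserstein distance $W_1(\pi\|\pi')(s)$ is the infimum of $\E\|a-a'\|$ over all couplings of $a\sim\pi(\cdot|s)$ and $a'\sim\pi'(\cdot|s)$.

\subsection{Episodes and the replay buffer}
Episode $e=1,\dots,N$ adds a trajectory $\{(s_i^e,a_i^e)\}_{i\geq0}$ to the buffer. Let $\F^0\subseteq\dots\subseteq\F^N$ be the accumulated information: $\F^{e-1}$ determines $\pi^e$, and $\F^e$ determines the $e$-th trajectory. Given $\F^{e-1}$, this trajectory is generated by $(\rho_0,\pi^e,T)$. We quote only one result.

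\begin{fact}[Azuma--Hoeffding; \citealp{hoeffding1963}; {\citealp[Lemma A.7]{cbl2006}}]\label{fact:ah}
Let $X_e\in[0,C]$ be $\F^e$-measurable, let $p_1,\dots,p_N>0$ be constants, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sum_{e}p_e\E[X_e|\F^{e-1}]\leq\sum_e p_eX_e+C\sqrt{\frac{\sum_ep_e^2}{2}\log\frac1\delta}.
\]
\end{fact}

\subsection{The averaged behavior policy}
Let $\rho_i^e$ be the state distribution at step $i$ under $(\rho_0,\pi^e,T)$. The occupancy measure of episode $e$ and its average over episodes are
\[
\mu^e(s)\triangleq(1-\gamma)\sum_{i=0}^\infty\gamma^i\rho_i^e(s),\qquad
\mu^e(s,a)\triangleq\mu^e(s)\pi^e(a|s),\qquad
\mu\triangleq\frac1N\sum_{e=1}^N\mu^e .
\]
The behavior policy of \citet{fan2021} is
\begin{equation}\label{eq:behavior}
\pi_0^D(a|s)\triangleq\frac{\sum_e\mu^e(s)\pi^e(a|s)}{\sum_e\mu^e(s)},
\qquad\text{that is,}\qquad \mu(s,a)=\mu(s)\pi_0^D(a|s).
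\end{equation}
It may be defined arbitrarily where the denominator vanishes. We use nothing about $\pi_0^D$ beyond this definition.

\section{Related work}
The closest work is \citet{fan2021}, which contains the only earlier proof of the theorem that we know. From it we take the statement, the use of Lipschitz continuity to change policies at a Wasserstein cost, and the treatment of a whole episode as one martingale increment. The other ingredients come from two lines of work.

{\bf Telescoping and error propagation.} The identity in Eq.~\eqref{eq:telescope} below is classical. It is the constraint of the dual linear program of an MDP \citep[Section 6.9]{puterman1994}, and it underlies the performance difference lemma \citep{kakade2002} and Lemma~1 of \citet{xie2020}. One-step recursions for the absolute error of a critic are also known \citep{kumar2020}. Unrolling such a recursion under the target policy bounds the error by Bellman errors under the \emph{target} occupancy measure \citep[Theorem 1 and its consequences]{fujimoto2022}. Our contribution is the choice of a function to telescope under the occupancy measure of the \emph{buffer}.

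{\bf Replay buffers.} A mixture of occupancy measures is generated by a single Markov policy; see \citet[Section 6.9]{puterman1994} and, for general spaces, \citet{laroche2022}. The original proof establishes a version of this fact, whereas ours does not use it. \citet{fujimoto2022} show that zero Bellman error on an incomplete dataset is compatible with a large value error. Proposition~\ref{prop:false}(a) adapts their observation to the present bound.

\section{Policy evaluation error by telescoping}
\subsection{Problem setup}
\paragraph{Notation.}
The quantity to be bounded and the discounted average over the buffer are
\[
\Err\triangleq\E_{s\sim\rho_0,\,a\sim\pi_0^D(\cdot|s)}\big|\hat Q(s,a)-Q^{\pi^N}(s,a)\big|,
\qquad
\tilde E_0^\infty f\triangleq\frac1N\sum_{e=1}^N\sum_{i=0}^\infty(1-\gamma)\gamma^if(s_i^e,a_i^e).
\]
A function of $s$ is regarded as a function of $(s,a)$ when needed. The Bellman error is $\epsilon_{\hat Q}^{0,\infty}=\tilde E_0^\infty|\hat Q-\B^{\pi^N}\hat Q|$, and the policy mismatch is $W_1^{0,\infty}=\tilde E_0^\infty W_1(\pi^N\|\pi_0^D)$. We abbreviate $V\triangleq r^{\max}/(1-\gamma)$.

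\paragraph{Assumptions.}
Theorem~1 of \citet{fan2021} has three hypotheses.
\begin{itemize}
\item[(1)] At every state, both $\hat Q$ and $Q^{\pi^N}$ are $L_\A$-Lipschitz functions of the action.
\item[(2)] Both functions have range in $[0,V]$.
\item[(3)] The diameter $\diam_\A$ of $\A$ is finite.
\end{itemize}
Its conclusion is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\Err\leq\frac{r^{\max}}{1-\gamma}\sqrt{\frac1{2N}\log\frac2\delta}
+\Big(\frac{r^{\max}}{(1-\gamma)^2}+\frac{2L_\A\diam_\A}{1-\gamma}\Big)\sqrt{\frac2N\log\frac2\delta}
+\frac{\epsilon_{\hat Q}^{0,\infty}+2L_\A W_1^{0,\infty}}{1-\gamma}.
\end{equation}

\paragraph{Probability convention.}
The last numerator in Eq.~\eqref{eq:original} equals $\tilde E_0^\infty g$, where
\begin{equation}\label{eq:g}
g\triangleq\big|\hat Q-\B^{\pi^N}\hat Q\big|+2L_\A W_1(\pi^N\|\pi_0^D).
\end{equation}
In this section the probability is over the trajectories, with $g$ \emph{fixed}, meaning determined by $\F^0$. This holds, for example, for any given $\hat Q,\pi^1,\dots,\pi^N$. The original proof relies on the same convention: its Lemma~5 is a martingale bound for a fixed function, and it is applied to exactly this $g$.

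\subsection{Policy evaluation error}
\begin{theorem}\label{thm:main}
Under (1) and (2), with $g$ fixed and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Err\leq\frac{r^{\max}}{(1-\gamma)^2}\sqrt{\frac2N\log\frac1\delta}
+\frac{\epsilon_{\hat Q}^{0,\infty}+2L_\A W_1^{0,\infty}}{1-\gamma}.
\]
\end{theorem}

The last term is the same as in Eq.~\eqref{eq:original}, and the first is at most the second term there. Hence Theorem~\ref{thm:main} implies Eq.~\eqref{eq:original} with its stated constants.

The same proof handles a later starting step $i$, trajectories of length $L$ with $i<L\leq\infty$, and constant episode weights $p_e>0$ that sum to one. Put $\mu_i^e(s)=(1-\gamma)\sum_{j\geq i}\gamma^{j-i}\rho_j^e(s)$ and
\[
\overline\rho_i\triangleq\sum_ep_e\rho_i^e,\qquad
\pi_i^D(a|s)\triangleq\frac{\sum_ep_e\mu_i^e(s)\pi^e(a|s)}{\sum_ep_e\mu_i^e(s)},\qquad
\tilde E_i^Lf\triangleq\sum_ep_e\sum_{j=i}^{L-1}(1-\gamma)\gamma^{j-i}f(s_j^e,a_j^e).
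\]
Let $g_i$ be the function in Eq.~\eqref{eq:g} with this behavior policy. Weights other than $1/N$ appear only in the following corollary.

\begin{corollary}\label{cor:general}
Assume (1) and (2), with $g_i$ fixed, and let $C=V+\min\{V,2L_\A\diam_\A\}$. With probability at least $1-\delta$,
\[
\E_{s\sim\overline\rho_i,\,a\sim\pi_i^D(\cdot|s)}\big|\hat Q-Q^{\pi^N}\big|
\leq\frac{C}{1-\gamma}\Bigg(\sqrt{\frac{\sum_ep_e^2}{2}\log\frac1\delta}+\gamma^{L-i}\Bigg)+\frac{\tilde E_i^Lg_i}{1-\gamma}.
\]
\end{corollary}

Since $C\leq V+2L_\A\diam_\A$, taking $p_e=w_e/\sum_kw_k$ recovers Corollary~1, Theorem~2 and Corollary~2 of \citet{fan2021}.

\paragraph{Interpretation.}
The proof is short because it never runs $\pi_0^D$ in the MDP. It telescopes along the policies that filled the buffer, and $\pi_0^D$ enters only as the conditional law of the action under $\mu$. This removes the contraction argument, the function $Q^{\pi_0^D}$, and the two recursions that compare it with $\hat Q$ and $Q^{\pi^N}$.

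Starting from $\rho_0$ itself removes the separate concentration bound for the initial states. It also avoids a difficulty in the original Lemma~5, which keeps $\pi_0^D$ unchanged on passing to the empirical initial states, although the weights in Eq.~\eqref{eq:behavior} depend on the initial distribution.

\section{Learned critics and policies}
Algorithm~1 of \citet{fan2021} chooses $\hat Q$ to minimize the squared Bellman error on the buffer. It then moves the policy parameter along $\E_{\mu^e}[\nabla_\theta\log\pi_\theta(a|s)\hat Q(s,a)]$. In such a run $g$ depends on the buffer, and hypotheses (1)--(3) do not prevent overfitting.

\begin{proposition}\label{prop:false}
There is an MDP in which (1)--(3) hold, $\Err\geq1$ surely, and the right side of Eq.~\eqref{eq:original} is at most $9\sqrt{(2/N)\log(2/\delta)}+6/N$, in each of the following situations:
\begin{itemize}
\item[(a)] a run of that algorithm in which the policy stays constant and $\hat Q$ has zero Bellman error on the buffer;
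\item[(b)] a nonrandom $\hat Q$, with $\pi^N$ chosen from the first $N-1$ episodes.
\end{itemize}
Thus, for large $N$, Eq.~\eqref{eq:original} fails with probability one in both situations.
\end{proposition}

Both kinds of dependence can be allowed at a price. We take the usual union bound over a hypothesis class, and we measure the mismatch in episode $e$ against $\pi^e$, which is known when that episode starts:
\[
\overline W_1\triangleq\frac1N\sum_{e=1}^N\sum_{i=0}^\infty(1-\gamma)\gamma^iW_1(\pi^N\|\pi^e)(s_i^e).
\]

\begin{theorem}\label{thm:learned}
Let $\mathcal H$ be a nonrandom finite set of critic--policy pairs, each satisfying (1) and (2). Let the policies depend arbitrarily on earlier episodes, and $\hat Q$ on the whole buffer, subject to $(\hat Q,\pi^N)\in\mathcal H$. With probability at least $1-\delta$,
\[
\Err\leq\frac{r^{\max}}{(1-\gamma)^2}\sqrt{\frac2N\log\frac{|\mathcal H|}\delta}
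+\frac{\epsilon_{\hat Q}^{0,\infty}+2L_\A\overline W_1}{1-\gamma}.
\]
\end{theorem}

\section{Conclusion}
The bias-variance bound of Fan and Ramadge follows from telescoping one function under the occupancy measure of the buffer and concentrating once. This route lowers the sampling term and drops the bound on the action space. It also locates the only step that is sensitive to fitting on the buffer: the telescoping holds for every realization of the data, while the concentration step needs a fixed function or a restriction on the hypothesis class.

\appendix
\section{Appendix}
\subsection{Policy evaluation error}\label{app:main}
\begin{restated}
Under (1) and (2), with $g$ fixed, with probability at least $1-\delta$,
\[
(1-\gamma)\Err\leq\tilde E_0^\infty g+V\sqrt{\frac2N\log\frac1\delta}.
\]
\end{restated}

\begin{proof}
Define three functions with values in $[0,V]$:
\[
h=\big|\hat Q-Q^{\pi^N}\big|,\qquad u(s)=h(s,\pi_0^D),\qquad v(s)=\max\big\{u(s),\,h(s,\pi^N)\big\}.
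\]

\emph{Telescoping.} Along any trajectory, $v(s_0)=\sum_{i\geq0}\gamma^i\big(v(s_i)-\gamma v(s_{i+1})\big)$. Integrating against the trajectory law of $(\rho_0,\pi^e,T)$ and averaging over $e$ gives
\begin{equation}\label{eq:telescope}
(1-\gamma)\E_{\rho_0}v=\E_\mu[v-\gamma Tv].
\end{equation}
Now $\Err=\E_{\rho_0}u\leq\E_{\rho_0}v$, and $\E_\mu h=\E_\mu u$ by the definition \eqref{eq:behavior}. Therefore
\begin{equation}\label{eq:key}
(1-\gamma)\Err\leq\E_\mu\big[(h-\gamma Tv)+(v-u)\big].
\end{equation}

\emph{The two terms.} Since $Q^{\pi^N}=\B^{\pi^N}Q^{\pi^N}$ and $h(\cdot,\pi^N)\leq v$,
\begin{equation}\label{eq:bellman}
h\leq\big|\hat Q-\B^{\pi^N}\hat Q\big|+\big|\B^{\pi^N}\hat Q-\B^{\pi^N}Q^{\pi^N}\big|
\leq\big|\hat Q-\B^{\pi^N}\hat Q\big|+\gamma Tv.
\end{equation}
By (1), $|h(s,a)-h(s,a')|\leq2L_\A\|a-a'\|$. Integrating over a coupling of the two policies and taking the infimum gives
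\begin{equation}\label{eq:coupling}
v-u\leq\big|h(\cdot,\pi^N)-h(\cdot,\pi_0^D)\big|\leq2L_\A W_1(\pi^N\|\pi_0^D).
\end{equation}
So the integrand in Eq.~\eqref{eq:key} is at most $g$. Each of its two terms is also at most $V$. Hence $(1-\gamma)\Err\leq\E_\mu f$ for the fixed function $f=\min\{g,2V\}$.

\emph{Concentration.} The variable $X_e=(1-\gamma)\sum_i\gamma^if(s_i^e,a_i^e)$ lies in $[0,2V]$ and satisfies $\E[X_e|\F^{e-1}]=\E_{\mu^e}f$. By Fact~\ref{fact:ah} with $p_e=1/N$, with probability at least $1-\delta$,
\[
\E_\mu f\leq\tilde E_0^\infty f+2V\sqrt{\frac1{2N}\log\frac1\delta}
\leq\tilde E_0^\infty g+V\sqrt{\frac2N\log\frac1\delta}.\qedhere
\]
\end{proof}

\subsection{Finite trajectories and non-uniform weights}
\begin{proof}[Proof of Corollary~\ref{cor:general}]
Define $u$ and $v$ using $\pi_i^D$. Put $\mu_i^e(s,a)=\mu_i^e(s)\pi^e(a|s)$ and $\mu_i=\sum_ep_e\mu_i^e$, so that $\mu_i(s,a)=\mu_i(s)\pi_i^D(a|s)$. Telescoping from step $i$ and averaging with weights $p_e$ gives Eq.~\eqref{eq:telescope} with $(\overline\rho_i,\mu_i)$ in place of $(\rho_0,\mu)$. Eqs.~\eqref{eq:key}--\eqref{eq:coupling} follow as before. Since $h-\gamma Tv\leq V$ and $v-u\leq\min\{V,2L_\A\diam_\A\}$, they give
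\[
(1-\gamma)\E_{\overline\rho_i}u\leq\sum_ep_e\E_{\mu_i^e}f,\qquad f=\min\{g_i,C\}.
\]
Let $X_e=(1-\gamma)\sum_{j=i}^{L-1}\gamma^{j-i}f(s_j^e,a_j^e)\in[0,C]$. The omitted steps have total weight $\gamma^{L-i}$, so $\E_{\mu_i^e}f\leq\E[X_e|\F^{e-1}]+C\gamma^{L-i}$. Now apply Fact~\ref{fact:ah} and use $\sum_ep_eX_e\leq\tilde E_i^Lg_i$.
\end{proof}

\subsection{Learned critics and policies}
\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $\S=\A=[0,1]$, $r(s,a)=a$ and $\gamma=1/2$. Let $\rho_0$ and every $T(\cdot|s,a)$ be uniform, so that $\mu^e(s)\equiv1$ for every policy. Then $Q^\pi(s,a)=a+\bar a_\pi$, where $\bar a_\pi$ is the mean action of $\pi$ at a uniform state. With $r^{\max}=L_\A=\diam_\A=1$, hypotheses (1)--(3) hold for both critics below. The right side of Eq.~\eqref{eq:original} equals
\[
9\sqrt{(2/N)\log(2/\delta)}+2\epsilon_{\hat Q}^{0,\infty}+4W_1^{0,\infty}.
\]
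Let $S_e$ be the countable set of states visited in the first $e$ episodes.

(a) Start from the policy that draws actions uniformly. After episode $e$, take $\hat Q(s,a)=a\,\mathbf 1\{s\in S_e\}$. Since $S_e$ is a null set, $(\B^{\pi^e}\hat Q)(s,a)=a$. So $\hat Q$ has zero Bellman error on the buffer and is an exact minimizer. The policy gradient vanishes because $\hat Q=0$ almost everywhere under $\mu^e$. All the policies therefore coincide, and $\epsilon_{\hat Q}^{0,\infty}=W_1^{0,\infty}=0$. However, $\Err=\E[a+1/2]=1$.

(b) Let $\hat Q=0$, and let $\pi^1,\dots,\pi^{N-1}$ always play $0$. Let $\pi^N$ play $0$ on $S_{N-1}$ and $1$ elsewhere. Both $|\hat Q-\B^{\pi^N}\hat Q|(s,a)=a$ and $W_1(\pi^N\|\pi_0^D)(s)$ vanish along the first $N-1$ trajectories, and both are at most $1$ along the last. Thus $\epsilon_{\hat Q}^{0,\infty}\leq1/N$ and $W_1^{0,\infty}\leq1/N$. However, $Q^{\pi^N}(s,a)=a+1$, so $\Err\geq1$.
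\end{proof}

The failure in (a) does not depend on the critic being discontinuous. Keep the policies uniform, and replace the indicator by a continuous $\phi\colon\S\to[0,1]$ that equals $1$ at the first $n$ states of each trajectory and has integral at most $\eta$. Then $\epsilon_{\hat Q}^{0,\infty}\leq2^{-n}+\eta/4$, while $\Err\geq1-\eta/2$.

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Eqs.~\eqref{eq:key} and \eqref{eq:bellman} hold for every realization of the critic and the policies. Let $m_e=|h(\cdot,\pi^N)-h(\cdot,\pi^e)|$. As in Eq.~\eqref{eq:coupling}, $m_e\leq\min\{V,2L_\A W_1(\pi^N\|\pi^e)\}$. By Eq.~\eqref{eq:behavior} and the triangle inequality,
\[
\mu(s)\big(v(s)-u(s)\big)\leq\frac1N\sum_e\mu^e(s)m_e(s).
\]
Substituting into Eq.~\eqref{eq:key} gives
\[
(1-\gamma)\Err\leq\frac1N\sum_e\E_{\mu^e}\big[(h-\gamma Tv)+m_e\big]\leq\frac1N\sum_e\E_{\mu^e}f_e^{\hat Q,\pi^N},
\]
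where $f_e^{Q,\pi}\triangleq\min\big\{|Q-\B^\pi Q|+2L_\A W_1(\pi\|\pi^e),\,2V\big\}$.

For each $(Q,\pi)\in\mathcal H$, the function $f_e^{Q,\pi}$ is determined by $\F^{e-1}$. So $X_e^{Q,\pi}=(1-\gamma)\sum_i\gamma^if_e^{Q,\pi}(s_i^e,a_i^e)$ lies in $[0,2V]$ and has conditional mean $\E_{\mu^e}f_e^{Q,\pi}$. Apply Fact~\ref{fact:ah} to each pair with $p_e=1/N$ and failure probability $\delta/|\mathcal H|$. With probability at least $1-\delta$ all these bounds hold, including the one for $(\hat Q,\pi^N)$. Finally, $N^{-1}\sum_eX_e^{\hat Q,\pi^N}\leq\epsilon_{\hat Q}^{0,\infty}+2L_\A\overline W_1$.
\end{proof}

\end{document}
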